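\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{Ties in the Schulze Ranking\\ of a Large Impartial-Culture Election}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{FGN} find the Schulze winners by successively deleting the weakest pairwise comparisons. They suggest that the same procedure is likely to order all alternatives linearly when voters greatly outnumber alternatives. We determine how far this holds under impartial culture, with $m\to\infty$ alternatives and $n\ge m^{13}$ voters. With probability tending to one, all pairwise records are distinct, yet the first tie occurs after $m^{\beta+o(1)}$ places, where $\beta=(14-4\sqrt6)/25\approx0.168$. Moreover, almost every alternative is tied with more than any fixed power of $\ln m$ others, and at least $m^{0.67}$ alternatives are pairwise tied. Almost every pair is nevertheless ordered, in agreement with the Borda count.
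\end{abstract}

\section{Introduction}

A voting rule is often asked for a ranking as well as a winner. When majority preferences are cyclic, an idea going back to Condorcet is to give up the comparisons with the least support. \citet{FGN} formalize this as the procedure \textit{SuccessiveDicut}, which deletes the weakest arcs of the pairwise comparison network and keeps the maximal strongly connected components. They prove that the survivors are exactly the winners of the Schulze rule \citep{Schulze}.

In their Sections 4 and 5.1, they pass from winners to rankings by applying the procedure inside every component. They state that the result is a linear order when all pairwise records are distinct, and hence is likely to be linear when the number $n$ of voters is much larger than the number $m$ of alternatives. Distinct records do determine the first place. They need not determine the second, because deleting one arc can separate several alternatives at once. This raises the question of how many places the procedure determines in a typical large election.

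We answer it under \textit{impartial culture}, where the voters' preferences are independent and uniformly distributed linear orders. Let $m\to\infty$ and $n\ge m^{13}$. With probability tending to one, all records are distinct and the following statements hold.
\begin{itemize}
\item The ranking is linear for $m^{\beta+o(1)}$ places and no further, where $\beta=(14-4\sqrt6)/25$ (Theorem~\ref{thm:first}).
\item All but $o(m)$ alternatives are tied with more than any fixed power of $\ln m$ others. At the same time, all but $o(m^2)$ pairs are ordered as by the Borda count (Theorem~\ref{thm:most}).
\item At least $m^{\omega-o(1)}$ alternatives are pairwise tied, where $\omega=(17-7\sqrt5)/2\approx0.674$ (Theorem~\ref{thm:wide}).
\end{itemize}
Since $n$ may be arbitrarily large, enlarging the electorate does not remove these ties. The equivalence theorem of \citet{FGN} for winner sets is unaffected.

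Section~\ref{sec:setup} defines the ranking and the random model. Section~\ref{sec:first} locates the first tie, and Section~\ref{sec:rest} treats the rest of the ranking. Section~\ref{sec:disc} discusses the scope of the results. The appendices contain standard estimates and the proofs of the preparatory statements.

\subsection*{Related literature}

The closest earlier result is due to \citet[Theorem 4 of the arXiv version]{AEH}. They realize every partial order with a greatest and a least element as a Schulze order, using distinct margins. Thus it is known that distinct records do not force a linear ranking. \citet{HT} shows that, for fixed $m$, every strict ordering of the margins has positive limiting probability under impartial culture. Together these results give a positive limiting probability of a tie for each $m\ge4$. They do not say whether this probability is large, where the ties occur, or how many there are. To our knowledge, these questions have not been answered before.

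\citet{Xia} studies ties for first place with $m$ fixed, and finds that for the Schulze rule their probability vanishes polynomially in $n$. Those ties require equal margins, whereas ours do not.

Our proofs use inhomogeneous random graphs. The idea of locating a phase transition by the norm of an integral operator comes from \citet{BJR}; see \citet{BGJ} and \citet{CO} for digraphs. Our kernel diverges with $m$, so we prove the required statement directly. An undirected analogue of our Gaussian network appears in \citet{Cantwell}.

\section{The aggregated ranking}\label{sec:setup}

Let $X$ be a set of $m$ alternatives, on which each of $n$ voters has a linear order. The \emph{pairwise record} $\gamma(x,y)$ is the number of voters who prefer $x$ to $y$, and the \emph{margin} is $\mu(x,y)=2\gamma(x,y)-n$. We regard $\gamma$ as a weight on the arcs of the complete digraph on $X$.

Paths do not repeat vertices. The \emph{strength} of a path or cycle is the least weight on it. Let $\tau(x,y)$ be the greatest strength of a path from $x$ to $y$, with $\tau(x,x)=\infty$. Then $\tau(x,z)\ge\min\{\tau(x,y),\tau(y,z)\}$. We say that $x$ \emph{beats} $y$ if $\tau(x,y)>\tau(y,x)$, and that distinct $x,y$ are \emph{tied} if $\tau(x,y)=\tau(y,x)$. Beating is a strict partial order \citep{Schulze}, and it depends only on how the weights are ordered.

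The \emph{aggregated ranking} of \citet{FGN} is obtained as follows. Delete the arcs of least weight, decompose the graph into strongly connected components, and place one component above another if it has a path to it. Then repeat inside every component with at least two vertices.

\begin{proposition}\label{prop:ranking}
The aggregated ranking places $x$ above $y$ if and only if $x$ beats $y$.
\end{proposition}

\begin{example}\label{ex}
The following is a small case of the construction of \citet{AEH}. Let
\[
\mu(p,x)=12,\quad \mu(p,y)=10,\quad \mu(x,r)=8,\quad \mu(y,r)=6,\quad \mu(r,p)=4,\quad \mu(x,y)=2.
\]
The graph stays strongly connected until $(r,p)$ is deleted, and then falls into four single vertices. The alternative $p$ is first and $r$ is last. The alternatives $x$ and $y$ are tied, because $(r,p)$ is the bottleneck between them in both directions.
\end{example}

\subsection{Random elections}

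From now on we assume impartial culture with $n\ge m^{13}$. We write \emph{w.h.p.} for ``with probability tending to one as $m\to\infty$.''

Let $Z_x$ $(x\in X)$ and $W_{xy}=-W_{yx}$ (one for each unordered pair) be independent standard normal variables. Call $Z_x$ the \emph{score} of $x$, and put
\[
g(x,y)=Z_x-Z_y+W_{xy}.
\]

\begin{proposition}\label{prop:coupling}
The election and $(Z,W)$ can be coupled so that w.h.p.\ the values of $\gamma$ are distinct and are ordered as those of $g$, and a common increasing affine transformation sends the Borda score of each $x$ to $Z_x+o(1)$, uniformly in $x$.
\end{proposition}

We may therefore work with $g$, and all weights and strengths below refer to $g$. Its values are almost surely distinct. Replacing $(Z,W)$ by $(-Z,-W)$ preserves the distribution and reverses the ranking; we call this \emph{reversal}.

Let $\varphi$ be the standard normal density, $Q(u)=\int_u^\infty\varphi$, and $s=\sqrt{2\ln m}$. For fixed $\zeta\in[0,1)$, define the \emph{layer}
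\[
L(\zeta)=\{x\in X\mid \zeta s\le Z_x\le\zeta s+1\}.
\]
It has $m^{1-\zeta^2+o(1)}$ elements w.h.p. This and the other estimates in Appendix~\ref{app:tools} are used throughout.

For $a\in\mathbb R$, let $\lambda(a)$ be the norm of the integral operator with kernel $e^{-(u-v)^2/2}$ on $L^2([a,\infty),\varphi(u)\,du)$. Define $T(a)$ by
\[
m\,Q(T(a))\,\lambda(a)=1.
\]
For fixed $a$ we have $T(a)=s-o(1)$, and $T(a)<s$ for large $m$.

\begin{lemma}\label{lem:threshold}
Fix $a>0$ and $\delta>0$.
\begin{enumerate}
\item[(i)] W.h.p., $\tau(x,y)>T(a)$ for all $x,y$ with $Z_x\ge-a+\delta$ and $Z_y\le a-\delta$.
\item[(ii)] For a given $y$, the probability that $Z_y\ge a+\delta$ and that $\tau(x,y)\ge T(a)$ for some $x$ with $Z_x\le a$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:reach}
Fix $\varepsilon>0$. W.h.p., all $x,y$ with $Z_x\ge0$ satisfy
\[
\tau(x,y)>\min\{0.54\,s,\ (\sqrt2-\varepsilon)s-Z_y\}.
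\]
\end{lemma}

\section{The first tie}\label{sec:first}

Let $\ell$ be the largest $k$ for which there are distinct $x_1,\dots,x_k$ such that each $x_i$ beats every alternative outside $\{x_1,\dots,x_i\}$. Thus $\ell$ is the number of places filled before the first tie.

\begin{theorem}\label{thm:first}
Assume impartial culture with $n\ge m^{13}$, and let $\beta=(14-4\sqrt6)/25$. For every $\varepsilon>0$, w.h.p.
\[
m^{\beta-\varepsilon}\le\ell\le m^{\beta+\varepsilon}.
\]
\end{theorem}

The proof finds the point at which the pattern of Example~\ref{ex} first appears. Put
\[
\zeta_*=\frac{2\sqrt2+\sqrt3}{5}\approx0.912,\qquad t_*=\frac{3\sqrt2-\sqrt3}{5}\approx0.502.
\]
These numbers satisfy
\begin{equation}\label{eq:constants}
\zeta_*+t_*=\sqrt2,\qquad 3\zeta_*^2+2t_*^2=3,\qquad 3\zeta_*-2t_*=\sqrt3,\qquad 1-\zeta_*^2=\beta.
\end{equation}
Choose $o\in L(0)$, and for fixed $t\in(0.45,0.53)$ let
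\[
U_t=\{y\in X\mid\tau(o,y)\le ts\}.
\]
By Lemma~\ref{lem:reach}, for every fixed $\varepsilon>0$, w.h.p.
\begin{equation}\label{eq:high}
\tau(o,y)\le\sigma s\ \Longrightarrow\ Z_y>(\sqrt2-\sigma-\varepsilon)s
\qquad\text{for all $y\in X$ and $\sigma\le0.54$.}
\end{equation}

\begin{lemma}\label{lem:top}
W.h.p., $|U_t|=m^{1-(\sqrt2-t)^2+o(1)}$, and every member of $U_t$ beats every alternative outside $U_t$.
\end{lemma}

\begin{proof}
The upper bound on $|U_t|$ follows from \eqref{eq:high}. For a given $y$, the event that $Z_r+W_{ry}\le(\sqrt2+\varepsilon)s$ for all $r\ne y$ is independent of $Z_y$. It fails with probability at most $m^{1-(\sqrt2+\varepsilon)^2/2}=o(1)$. If it holds and $y\in L(\sqrt2-t+\varepsilon)$, then every arc entering $y$ has weight at most $ts$. So w.h.p.\ $U_t$ contains at least half of this layer, which gives the lower bound.

Let $y\in U_t$ and $y'\notin U_t$. Since $Z_y>0$, Lemma~\ref{lem:reach} gives $\tau(y,o)>0.54s$, and hence $\tau(y,y')>ts$. On the other hand, $\tau(y',y)>ts$ would imply $\tau(o,y)>ts$.
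\end{proof}

\begin{lemma}\label{lem:notie}
If $t<t_*$, then w.h.p.\ no two members of $U_t$ are tied.
\end{lemma}

\begin{proof}
Put $\eta=t_*-t$, and fix a small $\varepsilon\le\eta/5$. Suppose that distinct $x,y\in U_t$ satisfy $\tau(x,y)=\tau(y,x)=\sigma s$. Then $\sigma>0$, since one of $g(x,y)$ and $g(y,x)$ is positive.

\medskip\noindent\underline{Case 1: $\sigma>t$}.
Then $x$ lies on a cycle of strength greater than $ts$, and all vertices of this cycle belong to $U_t$. Let $k\ge3$ be its length. The $W$'s along the cycle have the same sum as the weights, which exceeds $kts$. By \eqref{eq:high}, the scores sum to more than $k(\sqrt2-t-\varepsilon)s$. The two sums are independent, so the expected number of cycles with both properties is at most
\[
\sum_{k\ge3}m^{k(1-t^2-(\sqrt2-t-\varepsilon)^2)}.
\]
This is $o(1)$ for small $\varepsilon$, because $t^2+(\sqrt2-t)^2>1.06$.

\medskip\noindent\underline{Case 2: $\sigma\le t$}.
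Take strongest paths from $y$ to $x$ and from $x$ to $y$. Both contain the unique arc $(u,v)$ of weight $\sigma s$. Let $P_x$ and $P_y$ be their parts from $v$ to $x$ and from $v$ to $y$. All weights on these parts exceed $\sigma s$, so $y\notin P_x$ and $x\notin P_y$. Hence $P_x$ and $P_y$ agree up to some vertex $p$ and then continue to distinct vertices $q_1,q_2$. Let $r$ be the predecessor of $p$, with $r=u$ if $p=v$. Then
\[
g(r,p),\ g(p,q_1),\ g(p,q_2)\ge\sigma s>0,
\]
and in particular the four vertices are distinct.

Every vertex $q$ of $P_x$ has $\tau(o,q)\le\sigma s$. Otherwise, going from $y$ to $o$ to $q$ to $x$ would give $\tau(y,x)>\sigma s$. The same holds on $P_y$. By \eqref{eq:high}, the scores of $p,q_1,q_2$ therefore exceed $(\sqrt2-\sigma-\varepsilon)s$.

Consider
\[
\Lambda=\tfrac1{\sqrt2}(Z_r+W_{rp})+\zeta_*(Z_p+Z_{q_1}+Z_{q_2})+t_*(W_{pq_1}+W_{pq_2}).
\]
For a fixed quadruple, $\Lambda$ is centered normal with variance $4$, by \eqref{eq:constants}. It can be rewritten as
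\[
\Lambda=\tfrac1{\sqrt2}g(r,p)+t_*\bigl(g(p,q_1)+g(p,q_2)\bigr)
+\bigl(\tfrac1{\sqrt2}+\zeta_*-2t_*\bigr)Z_p+\sqrt2\,(Z_{q_1}+Z_{q_2}),
\]
where all coefficients are positive. Our quadruple thus satisfies
\begin{align*}
\Lambda/s&\ge\bigl(\tfrac1{\sqrt2}+2t_*\bigr)\sigma+\bigl(\tfrac1{\sqrt2}+3\zeta_*\bigr)(\sqrt2-\sigma-\varepsilon)\\
&\ge4+\sqrt3\,(t_*-\sigma)-3.5\,\varepsilon\ \ge\ 4+\eta.
\end{align*}
The probability that some quadruple does so is at most $m^{4-(4+\eta)^2/4}\le m^{-2\eta}$.
\end{proof}

\begin{lemma}\label{lem:tie}
If $t_*<t'<0.53$, then w.h.p.\ $U_{t'}$ contains a tied pair.
\end{lemma}

\begin{proof}
Take $t=t_*+\eta<t'$ and $\zeta=\sqrt2-t+\varepsilon$, where $\eta>0$ is small and $\varepsilon>0$ is much smaller. Split $L(\zeta)$ into halves $L'$ and $L''$. A \emph{fork} consists of $r\in L(1/\sqrt2)$, $p\in L'$ and distinct $q_1,q_2\in L''$ with
\[
ts<g(r,p)\le ts+1<\min\{g(p,q_1),g(p,q_2)\}.
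\]
It is \emph{spoiled} if a further arc of weight greater than $ts$ enters $p$, $q_1$ or $q_2$.

The expectation of $\sum_uQ((\sqrt2+\varepsilon)s-Z_u)$ is $mQ((1+\varepsilon/\sqrt2)s)\le m^{-\sqrt2\varepsilon}$. We may therefore condition on scores for which this sum is at most $m^{-\varepsilon}$ and the layers have their typical sizes.

For each $p\in L'$, the expected numbers of suitable $r$ and of suitable $q_i$ are $m^{-\kappa_1+o(1)}$ and $m^{-\kappa_2+o(1)}$, where
\[
\kappa_1=(1/\sqrt2+\varepsilon)^2-\tfrac12>0,\qquad\kappa_2=\zeta^2+t^2-1>0.
\]
So $p$ belongs to a fork with probability $m^{-\kappa_1-2\kappa_2+o(1)}$, independently for different $p$. Let $\alpha=1-\zeta^2-\kappa_1-2\kappa_2$. As $\varepsilon\to0$, it tends to $2\sqrt3\eta-5\eta^2$, so $\alpha>0$. Hence w.h.p.\ there are at least $m^{\alpha-o(1)}$ forks.

The expected number of forks is $m^{\alpha+o(1)}$. Given that a quadruple is a fork, it is spoiled with probability at most $3m^{-\varepsilon}$. By Markov's inequality, w.h.p.\ some fork is not spoiled.

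In such a fork, every arc entering $\{p,q_2\}$ from outside has weight at most $g(r,p)$. Thus $\tau(q_1,q_2)\le g(r,p)$ and $q_2\in U_{t'}$. Lemma~\ref{lem:reach} gives $\tau(q_1,r)>0.54s$, so $\tau(q_1,q_2)=g(r,p)$. The same holds with $q_1$ and $q_2$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
By Lemmas~\ref{lem:top} and~\ref{lem:notie}, w.h.p.\ $\ell\ge|U_t|$ for fixed $t<t_*$. By Lemmas~\ref{lem:top} and~\ref{lem:tie}, w.h.p.\ $\ell<|U_{t'}|$ for fixed $t'>t_*$. As $t,t'\to t_*$, the exponents of both sizes tend to $1-\zeta_*^2=\beta$.
\end{proof}

\section{Ties in the rest of the ranking}\label{sec:rest}

\subsection{Almost every alternative is tied}

\begin{theorem}\label{thm:most}
Assume impartial culture with $n\ge m^{13}$, and let $\varepsilon_m$ be any positive sequence tending to zero. W.h.p.\ the following hold.
\begin{enumerate}
\item[(i)] In all but $o(m^2)$ pairs, the alternative with the higher Borda score beats the other.
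\item[(ii)] All but $o(m)$ alternatives are tied with at least $\exp(\varepsilon_m\sqrt{\ln m})$ others.
\end{enumerate}
\end{theorem}

The main work is in the next lemma. It shows that an alternative $x$ with positive score is typically reached through a predecessor $p$ of higher score, and that the bottleneck lies before $p$. The vertex $p$ then has many other successors behind the same bottleneck.

\begin{lemma}\label{lem:siblings}
Fix $A>1$, $0<\delta<1/(6A)$ and $x\in X$. The probability that $1/A\le Z_x\le A$ and that $x$ is tied with fewer than $e^{\delta s/2}$ alternatives is at most $e^{A+5}/\lfloor1/(6\delta)\rfloor+o(1)$.
\end{lemma}

\begin{proof}
We work on the event $1/A\le Z_x\le A$. Let $a$ be the multiple of $\delta$ with $a\le Z_x<a+\delta$; it takes finitely many values. Put
\begin{gather*}
X^-=\{y\mid Z_y\le0\},\qquad X^+=X\setminus X^-,\qquad Y=\{y\mid a+3\delta\le Z_y\le a+4\delta\},\\
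b=\max_{u\in X^-}\tau(u,x).
\end{gather*}
Call an arc \emph{heavy} if its weight exceeds $s-1$. Outside an event of probability $o(1)$, we have the following.
\begin{enumerate}
\item[(a)] $T(a+2\delta)<b<T(a-\delta)$. In particular $s-o(1)<b<s$.
\item[(b)] $\tau(y,u)>b$ for all $y\in X^+$ and $u\in X^-$.
\item[(c)] $|Y|=\Theta(m)$, and $\tau(x,y)<b$ for all but $o(m)$ members $y$ of $Y$.
\item[(d)] $|W_{xy}|\le s$ for all $y$, and no distinct $r,p\ne x$ have $W_{px}\ge s-6\delta$ and $W_{rp}\ge s+1$.
\item[(e)] Each member of $X^+$ receives at most $\sqrt m$ heavy arcs from $Y$.
\end{enumerate}
Statements (a)--(c) follow from Lemma~\ref{lem:threshold} at $a-\delta$ and $a+2\delta$, with Markov's inequality for (c). Statement (d) follows from $mQ(s)\to0$ and $m^2Q(s-6\delta)Q(s+1)\le e^{-(1-6\delta)s}$. Statement (e) holds because each such arc is heavy with probability at most $m^{-1+o(1)}$ given the scores.

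Among the paths of strength $b$ from $X^-$ to $x$, take those with fewest arcs. Call the lexicographically first of them, for a fixed labeling of $X$, the \emph{canonical path}. Let $(p,x)$ be its last arc.

\medskip\noindent\underline{Step 1: $g(p,x)>b$, except with probability $o(1)$}.
Fix all variables other than $z=Z_x\in[1/A,A]$. Then
\[
b=\max_{q\ne x}\min\{c_q,\ Z_q-z+W_{qx}\},
\]
where $c_q$, the greatest strength from $X^-$ to $q$ avoiding $x$, does not depend on $z$. So $b$ is continuous, piecewise linear and nonincreasing in $z$. Its slope is $-1$ at almost every $z$ for which an arc of weight $b$ enters $x$. The set of such $z$ at which $b$ lies in a given interval of length $o(1)$ therefore has measure $o(1)$. The claim follows from (a).

\medskip\noindent\underline{Step 2: $Z_p\ge Z_x+5\delta$, except with probability $e^{A+5}/\lfloor1/(6\delta)\rfloor+o(1)$}.

By (a) and (d), $Z_p-Z_x=g(p,x)-W_{px}>-\delta$. Hence $p\in X^+$, and $p$ has a predecessor $r$ on the canonical path. If $Z_p-Z_x<5\delta$, then $W_{px}>s-6\delta$, and (d) gives $W_{rp}-W_{px}<2$. It thus suffices to bound the probability of the event
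\[
E:\qquad \tfrac1A\le Z_x\le A,\quad g(p,x)>b,\quad-\delta<Z_p-Z_x<5\delta,\quad W_{rp}-W_{px}<2.
\]

For $0<d\le1$, transform an outcome in $E$ by
\[
(Z_p,\,W_{rp},\,W_{px})\longmapsto(Z_p+d,\ W_{rp}+d,\ W_{px}-d).
\]
This preserves $X^-$ and the weights on the pairs $\{r,p\}$ and $\{p,x\}$. All other arcs entering $p$ lose weight, all other arcs leaving $p$ gain weight, and nothing else changes.

The transformation preserves $b$. Indeed, $g(p,x)>b$ implies that no path from $X^-$ to $p$ had strength greater than $b$. This remains true, and the weights on the canonical path are unchanged. It also preserves the canonical path. A path from $X^-$ to $x$ that newly attains strength $b$ must leave $p$ by an arc other than $(p,x)$. Its part up to $p$, followed by $(p,x)$, is shorter and already had strength $b$. So the new path is longer than the canonical one.

Consequently $r$ and $p$ can be read from the image. The transformation is thus injective and, being piecewise a translation, preserves volume. It multiplies the Gaussian density by
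\[
\exp\bigl(-d(Z_p+W_{rp}-W_{px})-\tfrac32d^2\bigr)\ge e^{-A-5}.
\]
The images for $d=6\delta j$, $1\le j\le\lfloor1/(6\delta)\rfloor$, are disjoint, since in them $Z_p-Z_x\in(d-\delta,d+5\delta)$. Therefore $\lfloor1/(6\delta)\rfloor e^{-A-5}\Pr(E)\le1$.

\medskip\noindent\underline{Step 3: few alternatives reach $x$ with strength above $b$}.
We show that, except with probability $o(1)$, at most $\lceil\sqrt m\rceil$ members $y$ of $Y$ have $\tau(y,x)>b$, and $x$ lies on no cycle of strength greater than $b$.

Let $C=\{y\ne x\mid0<Z_y\le A+1\}$, so that $Y\subseteq C$. Reveal the scores, and the heavy arcs inside $X^+$ that do not leave $x$, with their weights. Sort $C$ by decreasing strength of the best revealed path to $x$, taking $-\infty$ if there is none and breaking ties by label. Let $S$ consist of the first $\lceil\sqrt m\rceil$ members.

There are $\Theta(m^{3/2})$ unrevealed arcs from vertices with score in $[-1,0]$ to $S$. Each has weight above $s$ with probability $m^{-1+o(1)}$, independently. So w.h.p.\ some $y_0\in S$ receives such an arc, and then $\tau(y_0,x)\le b$ by the definition of $b$. Every path to $x$ of strength greater than $b$ lies in $X^+$ and has been revealed. By the sorting,
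\[
\{y\in C\mid\tau(y,x)>b\}\subseteq S.
\]

For $y\in S$, all we know about the pair $\{x,y\}$ is $\max\{g(y,x),s-1\}$. Hence $(x,y)$ is heavy with conditional probability at most $m^{-1+o(1)}$, and w.h.p.\ no heavy arc goes from $x$ to $S$. A cycle through $x$ of strength greater than $b$ would start with a heavy arc $(x,y)$ such that $\tau(y,x)>b$. Then $Z_y>0$, and $Z_y\le A+1$ by (d). So $y\in S$, which is impossible.

\medskip\noindent\underline{Step 4: many successors of $p$ are tied with $x$}.
For each fixed $q\ne x$, let $G_q$ be the weighted graph of all heavy arcs except the arcs $(q,y)$ with $y\ne x$. Let $b_q$ be the greatest strength from $X^-$ to $x$ in $G_q$. Let $Y_q$ be the set of $y\in Y$ such that
\begin{itemize}
\item $Z_y\le Z_q-\delta$ and $(y,q)$ is not heavy, and
\item $G_q$ has no path of strength greater than $b_q$ from $x$ to $y$ or from $y$ to $x$.
\end{itemize}
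The set $Y_q$ is determined by the scores and $G_q$. Given these, the variables $W_{qy}$ $(y\in Y_q)$ are independent standard normals, each conditioned only on a lower bound. So each $y\in Y_q$ has $g(q,y)>s$ with probability at least $Q(s-\delta)=e^{(\delta+o(1))s}/m$. By the Chernoff bound and a union bound, w.h.p.\ every $q$ with $|Y_q|\ge|Y|/2$ has at least $e^{\delta s/2}$ such $y$.

The canonical path lies in $G_p$, so $b_p=b$. By (c), (e) and Steps 2 and 3, $Y_p$ contains all but $o(m)$ members of $Y$. It remains to show that every $y\in Y_p$ with $g(p,y)>s$ is tied with $x$.

By (b), both $x$ and $y$ reach the start of the canonical path with strength greater than $b$. Following that path to $p$ gives $\tau(x,y)\ge b$ and $\tau(y,x)\ge b$. A path of strength greater than $b$ between $x$ and $y$, in either direction, does not lie in $G_p$ and so passes through $p$. If it starts at $x$, its part up to $p$ followed by $(p,x)$ is a cycle excluded by Step 3. If it starts at $y$, the same operation gives a path in $G_p$ excluded by $y\in Y_p$. Thus $\tau(x,y)=\tau(y,x)=b$.
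\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
(i) Fix two alternatives. If $\delta$ is small and $A$ is large, then with probability close to one their absolute scores are at most $A$ and differ by at least $3\delta$. By reversal, it suffices to treat the case $Z_x\ge|Z_y|+3\delta$. Take a multiple $a$ of $\delta$ with $|Z_y|+\delta\le a\le Z_x-\delta$. Lemma~\ref{lem:threshold} gives $\tau(x,y)>T(a)>\tau(y,x)$, except with probability $o(1)$. By Proposition~\ref{prop:coupling}, $x$ also has the higher Borda score. So a given pair is exceptional with probability $o(1)$, and Markov's inequality applies.

(ii) Apply Lemma~\ref{lem:siblings} and its reversal, letting first $m\to\infty$, then $\delta\to0$, and then $A\to\infty$. It follows that a given alternative is tied with fewer than $\exp(\varepsilon_m\sqrt{\ln m})$ others with probability $o(1)$. Markov's inequality completes the proof.
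\end{proof}

\subsection{A large set of pairwise tied alternatives}

\begin{theorem}\label{thm:wide}
Assume impartial culture with $n\ge m^{13}$, and let $\omega=(17-7\sqrt5)/2$. For every $\varepsilon>0$, w.h.p.\ there are at least $m^{\omega-\varepsilon}$ pairwise tied alternatives.
\end{theorem}

\begin{proof}
We find a path that climbs to a vertex $v$ of high score, and many paths that descend from $v$. The last arc of the climb will be the bottleneck between any two of their ends.

Let $\rho=(3-\sqrt5)/2$, so that $(1-\rho)^2=\rho$ and $\omega=7\rho-2$. For $0<h<\rho$ and an integer $k$, put $h_j=h\rho^j$ for $0\le j\le k$ and $h_{k+1}=0$. For $t\le1$, define
\[
e_j=1+\sum_{i=j}^k\bigl(1-h_i^2-(t+h_i-h_{i+1})^2\bigr),\qquad
f_j=\sum_{i=1}^j\bigl(1-h_i^2-(t-h_{i-1}+h_i)^2\bigr).
\]
First let $t=1$. The summands of $e_j$ are negative, and those of $f_j$ are positive because $h_i<h_{i-1}-h_i<1$. As $k\to\infty$,
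\[
e_0\to1-2h-\frac{h^2}{1-\rho},\qquad f_k\to2h-\frac{\rho h^2}{1-\rho}.
\]
The first limit decreases to $0$ as $h\uparrow\rho$, and the second tends to $\omega$. Choose $h$ and $k$ so that $e_0>0$ and $f_k>\omega-\varepsilon$. We also have
\begin{equation}\label{eq:sparse}
e_{j+1}<(t+h_j-h_{j+1})^2\quad(0\le j\le k),\qquad f_{j-1}<(t-h_{j-1}+h_j)^2\quad(1\le j\le k).
\end{equation}
Indeed, $e_{j+1}\le1$ and $f_0=0$, while for $j\ge2$ we have $f_{j-1}<2\rho<0.8$ and $h_{j-1}-h_j<0.1$. Now fix $t<1$ so close to $1$ that all these strict inequalities persist, that $t>2h$, and that $\kappa=t^2+h_k^2-1>0$.

\medskip\noindent\underline{Step 1: counting routes}.
Split $L(h_j)$ into halves $L_j'$ and $L_j''$ for $1\le j\le k$. A \emph{route} is a path
\[
u_{k+1},u_k,\dots,u_1,v,y_1,\dots,y_k
\]
with $u_{k+1}\in L(0)$, $u_j\in L_j'$, $v\in L(h)$ and $y_j\in L_j''$, in which $g(u_1,v)\in(ts,ts+1]$ and all other weights exceed $ts+1$. Its \emph{ascent} is the part up to $v$, and its \emph{descent} is the part from $v$ on.

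Call $x$ \emph{low} if $Z_x\le h_ks+1$. We condition on scores for which the layers have their typical sizes, at most $m^{1-h_k^2+o(1)}$ vertices are not low, and
\begin{equation}\label{eq:low}
\sum_{x\text{ low}}e^{tsZ_x}\le m^{1+2th_k-h_k^2+o(1)}.
\end{equation}
The last condition holds w.h.p., because the sum has expectation $m^{1+t^2}Q(ts-h_ks-1)$.

Expose the arcs one layer at a time. By \eqref{eq:sparse} and \eqref{eq:growth}, w.h.p.\ $m^{e_0+o(1)}$ vertices of $L(h)$ end an ascent, and the descents from every $v\in L(h)$ have $m^{f_k+o(1)}$ distinct ends. The expected number of routes is $m^{e_0+f_k+o(1)}$.

\medskip\noindent\underline{Step 2: excluding bypasses}.
A \emph{bypass} of a route is a path of strength greater than $ts$, other than the arc $(u_1,v)$, such that
\begin{itemize}
\item it starts at some $u_j$ or at a low vertex outside the route,
\item it ends on the descent, and
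\item its interior vertices are outside the route and are not low.
\end{itemize}
A bypass uses no pair of consecutive route vertices. Its weights are therefore independent of those on the route.

Given the scores, $\Pr(g(x,y)>ts)\le m^{-t^2}e^{ts(Z_x-Z_y)}$. The exponential factors telescope along a path. So the expected number of bypasses from $x$ to $y$ is at most
\[
m^{-t^2}e^{ts(Z_x-Z_y)}\sum_{j\ge0}\bigl(m^{-\kappa+o(1)}\bigr)^j.
\]
We have $Z_y\ge h_ks$ on the descent and $Z_{u_j}\le hs$. Summing over $x$ and $y$ with \eqref{eq:low}, a given route has a bypass with probability at most
\[
m^{-\kappa+o(1)}+m^{-t(t-2h)+o(1)}\le m^{-3c}
\]
for some constant $c>0$. Hence w.h.p.\ at most $m^{e_0+f_k-2c}$ routes have a bypass. By averaging, some $v$ that ends an ascent lies on at most $m^{f_k-c}$ of them. Fix one ascent to this $v$. It extends to routes without a bypass having at least $m^{f_k-o(1)}$ distinct ends.

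\medskip\noindent\underline{Step 3: these ends are pairwise tied}.
Let $y,y'$ be two of them, and consider the route to $y$. The vertex $y'$ is low and is outside this route. On a path of strength greater than $ts$ from $y'$ to $y$, take the first vertex of the descent, and the last vertex before it that is low or is some $u_j$. The part between them is not a bypass, so it is the arc $(u_1,v)$. Hence $\tau(y',y)\le g(u_1,v)$.

By Lemma~\ref{lem:threshold}(i), $\tau(y',u_{k+1})>T(2)>ts+1$. Continuing along the route gives $\tau(y',y)=g(u_1,v)$. Likewise $\tau(y,y')=g(u_1,v)$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Tie-breaking}

A linear order can always be obtained by adding a further rule, for example by consulting deleted arcs or a ballot. Our results measure how much is left to that rule. In the model studied here, it is needed for almost every alternative, although only for a vanishing fraction of the pairs. By Theorem~\ref{thm:wide}, the aggregated ranking w.h.p.\ has at least $\lfloor m^{0.67}\rfloor!$ linear extensions.

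\subsection{Scope and open questions}

The results are asymptotic and concern impartial culture only. They give no numerical estimate for small $m$. The condition $n\ge m^{13}$ is used only in Proposition~\ref{prop:coupling}, and we have not optimized it.

Theorem~\ref{thm:first} has matching upper and lower exponents, whereas Theorem~\ref{thm:wide} is only a lower bound. We do not know whether $\omega$ is the exponent of the largest pairwise tied set. We also do not know the true number of alternatives tied with a typical one.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Toolkit from probability}\label{app:tools}

We have $Q(u)\le e^{v^2/2-uv}$ for all real $u$ and all $v\ge0$, and $Q(u)\sim\varphi(u)/u$ as $u\to\infty$. In particular, $Q(cs)\le m^{-c^2}$ for $c\ge0$, $mQ(s)\to0$, and $mQ(s-\delta)=e^{(\delta+o(1))s}$ for fixed $\delta>0$.

The Chernoff bound says that a sum of independent $[0,1]$-valued variables with mean $\nu$ differs from $\nu$ by a fixed proportion with probability $e^{-\Omega(\nu)}$. Hence, for fixed $\zeta\in[0,1)$, both $L(\zeta)$ and $\{x\mid Z_x\ge\zeta s\}$ have size $m^{1-\zeta^2+o(1)}$ w.h.p.

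Condition on the scores, and let $x\in L(\zeta)$, $y\in L(\zeta')$ and $c=t-\zeta+\zeta'>0$. Each of the events $ts<g(x,y)\le ts+1$ and $g(x,y)>ts+1$ has probability $m^{-c^2+o(1)}$. Now take $m^{\alpha+o(1)}$ vertices of $L(\zeta)$, where $\alpha<c^2$, and a disjoint set comprising at least half of $L(\zeta')$, with the pairs between them unexposed. The number of vertices of the second set that receive an arc of the chosen kind from the first is a sum of independent indicators with mean
\begin{equation}\label{eq:growth}
m^{\alpha-c^2+1-\zeta'^2+o(1)}.
\end{equation}
If the exponent is positive, the number is within a factor $2$ of its mean, except with probability $\exp(-m^{\Omega(1)})$.

We also use two published results.
\begin{itemize}
\item \citet[Theorem 1.1]{Zhai}. Let $V_1,\dots,V_n$ be i.i.d.\ centered vectors in $\mathbb R^d$ with $\|V_i\|\le B$. Then $n^{-1/2}\sum_iV_i$ can be coupled with a centered Gaussian vector of the same covariance so that their root mean square distance is at most $5\sqrt d\,B(1+\ln n)/\sqrt n$.
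\item \citet[Theorem 3.1]{KG}, in the following special case. Let $K$ be a bounded symmetric kernel, and let $Z_1,Z_2,\dots$ be i.i.d.\ with law $P$. The spectral norm of $(K(Z_i,Z_j)/m)_{i,j\le m}$ converges almost surely to the norm of the integral operator with kernel $K$ on $L^2(P)$.
\end{itemize}

\section{Omitted proofs}

\begin{proof}[Proof of Proposition~\ref{prop:ranking}]
By induction, every component treated by the procedure is a strongly connected component of the graph of all arcs above some threshold. So $x$ and $y$ stay together until the arcs of weight $c=\min\{\tau(x,y),\tau(y,x)\}$ are deleted. Then $x$ is placed above $y$ exactly when their last common component contains a path from $x$ to $y$ of strength greater than $c$. Every such path in the whole graph lies in that component, since $\tau(y,x)\ge c$. The condition is therefore $\tau(x,y)>c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
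Encode a ballot by its $d=\binom m2$ pairwise signs. Each sign has variance $1$. The signs of $(x,y)$ and $(x,z)$ have covariance $1/3$, and the signs of disjoint pairs are independent \citep[see][]{HT}. These are the covariances of $g/\sqrt3$. Apply Zhai's theorem with $B=\sqrt d$. Since $n\ge m^{13}$, the root mean square distance is $O(m^{-4.5}\ln m)$. So w.h.p.
\[
\bigl|\sqrt{3/n}\,\mu(x,y)-g(x,y)\bigr|\le m^{-4.3}\qquad\text{for all }x\ne y.
\]
The difference of the values of $g$ on two distinct arcs is normal with variance at least $2$. Hence all these differences exceed $m^{-4.2}$ in absolute value with probability $1-O(m^{-0.2})$. This proves the first assertion.

The Borda score of $x$ is an increasing affine function of $\sum_y\mu(x,y)$. Moreover, w.h.p.\ $m^{-1}\sum_yg(x,y)=Z_x+o(1)$ for all $x$, since each error is centered normal with variance $O(1/m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
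Write $K(u)=e^{-u^2/2}$. The operator with kernel $K(u-v)$ on any interval, with Gaussian measure, is compact and self-adjoint. Its norm is an eigenvalue with a nonnegative eigenfunction. Every such eigenfunction is continuous and strictly positive, because $K$ is. It follows that $\lambda$ is strictly decreasing: otherwise an eigenfunction on a smaller half-line, extended by zero, would maximize the Rayleigh quotient on a larger one.

Put $T=T(a)$ and $\theta=1/\lambda(a)$. Given the scores,
\begin{equation}\label{eq:kernel}
\Pr(g(u,v)>T)=\frac\theta m\,e^{T(Z_u-Z_v)}K_m(Z_u-Z_v),
\quad\text{where}\quad
K_m(z)=\frac{\int_0^\infty Te^{-T\xi}K(\xi-z)\,d\xi}{\int_0^\infty Te^{-T\xi}K(\xi)\,d\xi}.
\end{equation}
Since $T\to\infty$ and $K$ is Lipschitz, $K_m\to K$ uniformly on $\mathbb R$.

\medskip\noindent\underline{Part (ii)}.
Let $c=a+\delta/2$. Let $B$ be the matrix $(\theta K_m(Z_u-Z_v)/m)$ on the vertices of score at least $c$. By uniform convergence and the theorem of Koltchinskii and Gin\'e, $\|B\|\to\theta\lambda(c)<1$ in probability.

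A path of the kind to be excluded has a final part that starts at a score below $c$ and whose other scores are at least $c$. Along this part, the exponential factors in \eqref{eq:kernel} multiply to at most $e^{-T\delta/2}$. As $K_m\le2$, the conditional expected number of such parts of strength at least $T$ is at most
\[
e^{-T\delta/2}\Bigl(2\theta+\sum_{j\ge1}m\Bigl(\frac{2\theta}m\Bigr)^2\,\mathbf 1^{\top}B^{j-1}\mathbf 1\Bigr)
\le e^{-T\delta/2}\Bigl(2\theta+\frac{4\theta^2}{1-\|B\|}\Bigr)=o(1).
\]

\medskip\noindent\underline{Part (i)}.
Now let $c=a-\delta/2$. Since $\theta\lambda(c)>1$, there is a compact interval $J=[c,c']$ on which the operator has norm $\lambda_J$ with $\theta\lambda_J=\kappa^3$ for some $\kappa>1$. Let $\psi$ be the corresponding eigenfunction, with $0<\psi\le1$. Let $X_J$ be the set of vertices with score in $J$, and give $u\in X_J$ the \emph{mass}
\[
w(u)=\psi(Z_u)e^{-T(Z_u-c)}\le1.
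\]
We apply the law of large numbers, which is uniform over $J$ by equicontinuity. By \eqref{eq:kernel}, w.h.p.\ the scores are such that, for all $v\in X_J$,
\begin{equation}\label{eq:mass}
\sum_{u\in X_J\setminus\{v\}}w(u)\Pr(g(u,v)>T)=(\kappa^3+o(1))\,w(v).
\end{equation}
Each term is $O(w(v)/m)$, so this remains true if any $o(m)$ terms are omitted. Condition on such scores, and fix distinct $x,y$ as in the statement.

Search backward from $y$ in generations, starting with $\{y\}$. The next generation consists of the unused vertices of $X_J\setminus\{x\}$ that send an arc of weight greater than $T$ to the current one. As soon as a generation has at least $M=\lceil m^{0.6}\rceil$ vertices, keep $M$ of them and stop.

Since $Z_y\le c-\delta/2$, the generation after $\{y\}$ has expected mass $\Omega(e^{T\delta/2})$ by \eqref{eq:kernel}. Consider a later step from a generation $F$ with $|F|<M$, with $o(m)$ vertices used so far. All arc probabilities inside $X_J$ are $m^{-1+o(1)}$. So an unused $u$ joins with probability $(1-o(1))\sum_{v\in F}\Pr(g(u,v)>T)$, independently of the others. By \eqref{eq:mass}, the next generation has expected mass at least $\kappa^2w(F)$. Its mass is therefore at least $\kappa w(F)$, except with probability $e^{-\Omega(w(F))}$.

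Mass never exceeds size, and $e^{T\delta/2}/\ln m\to\infty$. Hence, with probability $1-o(m^{-2})$, the search stops within $O(\ln m)$ generations, having used $o(m)$ vertices. By reversal, the same holds for a forward search from $x$ through scores in $-J$ that avoids all vertices already used.

The $M^2$ pairs between the two final generations are unexposed. Each gives an arc of weight greater than $T$ in the required direction with probability $m^{-1+o(1)}$. So $\tau(x,y)>T$ with probability $1-o(m^{-2})$, and a union bound over $x,y$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
We may assume $\varepsilon<0.005$. Let $\zeta\in\{0,\,0.45,\,1/\sqrt2\}$. Given typical scores, for each $y$ the number of $r\in L(\zeta)\setminus\{y\}$ with $W_{ry}>(\sqrt{1-\zeta^2}-\varepsilon)s$ is binomial with mean $m^{\Omega(1)}$. Thus w.h.p.\ every $y$ has some $r\in L(\zeta)$ with
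\[
g(r,y)>\bigl(\zeta+\sqrt{1-\zeta^2}-\varepsilon\bigr)s-Z_y.
\]
The three values of $\zeta+\sqrt{1-\zeta^2}$ are $1$, $1.34\ldots$ and $\sqrt2$. Working backward from $y$, we obtain $r_2\in L(1/\sqrt2)$, $r_1\in L(0.45)$ and $r_0\in L(0)$ with
\[
g(r_2,y)>(\sqrt2-\varepsilon)s-Z_y,\qquad g(r_1,r_2)>0.54s,\qquad g(r_0,r_1)>0.54s.
\]
Finally, $\tau(x,r_0)>T(2)>0.54s$ by Lemma~\ref{lem:threshold}(i) with $a=2$ and $\delta=1$.
\end{proof}

\end{document}
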